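# A Determinant Controls the Divergence of Importance-Sampled Off-policy Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized temporal difference learning with a target network can diverge when actions are corrected by ordinary importance sampling. We determine how likely this is. For independent transitions, the algorithm converges with probability at least $\det(I-\gamma P)$, where $P$ is the transition matrix of the target policy. The bound holds for every behaviour policy and sample size, and it is attained in every task that has a spare action at each state. It follows from a Markov inequality for the spectral radius of a nonnegative random matrix. For complete episodes, the bound holds up to a term governed by revisits within an episode, and this term cannot be dropped. Finally, we give a normalization that always restores convergence. In tasks with diffuse transitions, its expected total size is bounded independently of the number of states. It is consistent with a constant number of independent samples per state-action pair, where normalized importance sampling can remain biased.

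## 1 Introduction

Offline value prediction with temporal difference (TD) learning combines bootstrapping, function approximation and off-policy data, and can therefore diverge. Che et al. (2024) showed that a target network and an over-parameterized model reduce this difficulty to a property of one empirical transition matrix. On trajectory data, that matrix must be corrected for the behaviour policy's action choices. They observed that ordinary importance sampling (IS) diverges on a Four Room task. They replaced it with normalized importance sampling (NIS), which always converges but is biased.

This leaves a question open. *How likely is a dataset on which ordinary IS diverges, and how much normalization is needed to prevent it?* One might expect that a bad enough behaviour policy makes divergence almost certain, since importance ratios can be arbitrarily large and every state-action pair is a possible point of failure.

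Section 3 shows otherwise. For independent transitions, the worst-case probability of convergence, over all behaviour policies and sample sizes, is exactly $\det(I-\gamma P)$. If transitions have density at most $B$, this is at least $(1-\gamma)^B$, however many states there are. We also quantify the effect of more data, and compute the limiting probability for fixed policies in a large uniform task.

Section 4 treats complete episodes, the setting of Che et al. The visit counts then depend on the transitions being averaged, so the rows of the empirical matrix are neither independent nor unbiased. We handle this with an exact identity for inserting a cycle into a dataset.

Section 5 answers the second half of the question. It suffices to shrink each target by an amount bounded by the weight of the recorded cycles through its pair.

## 2 Background

**Notation.** We write $\operatorname{sr}(A)$ for the spectral radius and $A_U$ for the principal submatrix on $U$. Matrix inequalities are entrywise. A nonnegative matrix is *stable* if $\operatorname{sr}(A)<1$. In that case
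$$\det(I-A)=\exp\Big(-\sum_{t\ge1}\frac{\operatorname{tr}A^t}{t}\Big)\in(0,1].\tag{1}$$

**Markov Decision Process.** Consider a finite MDP with discount $\gamma\in(0,1)$, and put $h=1/(1-\gamma)$. Let $\mathcal X$ be the set of its $k$ nonterminal state-action pairs, and let $r$ be the reward vector. The target policy $\pi$ and the behaviour policy $\mu$ induce substochastic matrices $P$ and $Q$ on $\mathcal X$. The missing mass goes to a terminal state $\dagger$.

We assume that $\mu$ covers $\pi$. For $y=(s,a)$, let $\rho(y)=\pi(a|s)/\mu(a|s)$, with $0/0=0$, and let $\bar\rho=\max_y\rho(y)$. Then $P_{xy}=Q_{xy}\rho(y)$ and $q_\pi=(I-\gamma P)^{-1}r$. Define
$$T(z)=\sum_{t\ge1}z^t\operatorname{tr}P^t,\qquad B=\max\Big\{1,\ \sup_{t\ge1}\operatorname{tr}P^t\Big\}.$$
Always $B\le k$. If $P_{xy}\le C\xi(y)$ for some distribution $\xi$ and $C\ge1$, then $B\le C$.

**Offline Value Prediction.** Let $N_{xy}$ count the recorded transitions from $x\in\mathcal X$ to $y\in\mathcal X\cup\{\dagger\}$, and let $N_x=\sum_yN_{xy}$. The IS matrix of Che et al. is
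$$\hat W_{xy}=\rho(y)N_{xy}/N_x\qquad(x,y\in\mathcal X),$$
with a zero row when $N_x=0$. We consider two kinds of data.

- *Independent transitions.* The counts $N_x$ are fixed, and successors are drawn independently under $\mu$. By conditioning on the counts, this includes sampling pairs from any data distribution.
- *Complete episodes.* Here $Q$ is stable. A fixed number of independent episodes run under $\mu$, from arbitrary starting pairs, until they terminate.

**Over-parameterization.** Let the rows of $M$ be the features of the pairs with $N_x>0$, and assume they are linearly independent. Let $D$ be a positive diagonal weighting. Over-parameterized target TD (OTTD) iterates
$$\theta\leftarrow\theta-\eta M^\top D\big[M\theta-(r+\gamma\hat WM\theta_{\rm targ})\big],$$
with $r$ and $\hat W$ restricted to these pairs. Every $w$ steps, $\theta$ is copied to $\theta_{\rm targ}$. A successor with no outgoing transition receives the value zero. In complete episodes, only $\dagger$ is such a successor. We fix $0<\eta<1/\operatorname{sr}(MM^\top D)$.

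The following observation is a spectral form of the argument of Che et al.

**Proposition 2.1.** *If $\gamma\hat W$ is stable, OTTD converges for all large $w$, with limiting values $(I-\gamma\hat W)^{-1}r$ on the observed pairs. If $\operatorname{sr}(\gamma\hat W)>1$, it diverges for all large $w$ from almost every initial point. If $\operatorname{sr}(\gamma\hat W)=1$ and $r>0$, it has no fixed point.*

We therefore study
$$p_{\rm conv}=\Pr(\gamma\hat W\text{ is stable}),$$
which does not depend on the features. All proofs are in the appendix.

## 3 Target TD with Ordinary IS Correction

### 3.1 Worst-Case Convergence Probability

Our first result holds for general random matrices.

**Theorem 3.1.** *Let $\hat A$ be a nonnegative random matrix with independent rows. If $\mathbb E\hat A\le A$ for a stable matrix $A$, then*
$$\Pr\big(\operatorname{sr}(\hat A)<1\big)\ \ge\ \det(I-A).$$

In dimension one this is Markov's inequality. Entries within a row may be dependent, and no moment beyond the first is required.

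**Theorem 3.2.** *For independent transitions, under any behaviour policy and any counts,*
$$p_{\rm conv}\ \ge\ \det(I-\gamma P)\ \ge\ (1-\gamma)^B .$$
*Suppose further that each state has an action that $\pi$ never takes. Let $\mu$ follow $\pi$ with probability $q\in(0,\gamma]$ and take that action otherwise. With one sample per pair,*
$$p_{\rm conv}=\det(I-qP).$$
*Hence the minimum of $p_{\rm conv}$ over behaviour policies and counts equals $\det(I-\gamma P)$.*

Such an action can be added to any task without changing the determinant. The worst behaviour policy, $q=\gamma$, is close to the target: its ratios are at most $1/\gamma$. Decreasing $q$ enlarges the ratios, yet makes convergence more likely.

### 3.2 Dependence on the Sample Size

When the ratios are bounded, additional samples act like a smaller discount factor.

**Corollary 3.3.** *For independent transitions with at least $m$ samples at each observed pair,*
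$$p_{\rm conv}\ge\det(I-\gamma_mP)\ge1-B\gamma_m,\qquad \gamma_m=\min\Big\{\gamma,\ e^{-m(1-\gamma)^2/(4\bar\rho)}\Big\}.$$

The usual argument concentrates every row sum and takes a union bound, which costs a factor $k$. The corollary replaces $k$ by $B$, and its determinant bound is positive at every sample size.

### 3.3 Special Case Analysis of Uniform Transitions

For fixed policies in a large uniform task, the probability has an explicit limit.

**Theorem 3.4.** *Let the next state be uniform on $S$ states. Let $\pi$ and $\mu$ be fixed, state-independent distributions on a finite action set. With $m$ independent samples per pair,*
$$\lim_{S\to\infty}p_{\rm conv}=\exp\Big(-\sum_{t\ge1}\frac{m^t}{t}\Pr\big[\rho_1\cdots\rho_t\ge(m/\gamma)^t\big]\Big),$$
*where the $\rho_i$ are the ratios of independent actions drawn from $\mu$.*

The limit equals one exactly when $m>\gamma\bar\rho$. The proof shows that, up to a vanishing probability, divergence occurs exactly when a single recorded cycle has weight at least one.

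If $\pi$ is deterministic and $\mu$ takes its action with probability $\gamma/m$, the limit is $1-\gamma=\det(I-\gamma P)$. Thus no fixed number of samples per pair improves Theorem 3.2 uniformly.

## 4 Learning with Complete Episodes

Let $\beta<1$ be the largest probability, over $x\in\mathcal X$, that a behaviour episode started at $x$ returns to $x$.

**Theorem 4.1.** *For any number of complete episodes,*
$$p_{\rm conv}\ \ge\ \det(I-\gamma P)-4h\Big[T\Big(\frac{\gamma}{1-\beta}\Big)-T(\gamma)\Big].$$
*If $\beta\le(1-\gamma)/2$, the subtracted term is at most $8B\beta h^3$.*

The theorem applies to the unmodified estimator, with every transition and the true counts. Different episodes may overlap arbitrarily often. If $Q_{xy}\le C/k$ and expected episode lengths are at most $\ell$, then $\beta\le C\ell/k$. For bounded $B$, $C$ and $\ell$, the correction therefore vanishes as $k$ grows.

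The leading term is sharp, and some correction is necessary.

**Proposition 4.2.** *For complete episodes, the following hold.*

1. *For all $\gamma$ and $\varepsilon>0$, some instance has $B=1$, $\beta\le\varepsilon$ and $p_{\rm conv}\le\det(I-\gamma P)+\varepsilon$.*
2. *For every $\gamma$ close enough to one, some sequence of instances has $\det(I-\gamma P)\to1$ and $\limsup p_{\rm conv}\le3/4$.*

## 5 Learning with Cycle Normalization

### 5.1 Cycle Normalization

NIS rescales every row of $\hat W$, although only cycles can cause instability. We instead divide the TD target at $x$ by a number $\lambda_x>0$. With $\Lambda=\operatorname{diag}(\lambda)$, we require
$$\gamma\Lambda^{-1}\hat W\text{ is stable},\qquad\big[(\Lambda-\gamma\hat W)^{-1}\big]_{xx}=1\quad\text{for all }x.\tag{2}$$
By Proposition 2.1, OTTD then converges on the observed pairs to $\hat q=(\Lambda-\gamma\hat W)^{-1}r$.

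**Theorem 5.1.** *For every dataset, (2) has a unique solution. It solves a convex program and satisfies $\lambda_x\ge1$. Moreover,*
$$\mathbb E\sum_x(\lambda_x-1)\le\begin{cases}T(\gamma)\le\gamma Bh&\text{for independent transitions,}\\ T\big(\gamma/(1-\beta)\big)&\text{for complete episodes.}\end{cases}$$
*For independent transitions and $r\ge0$, we also have $\mathbb E\hat q\le q_\pi$.*

The bound is on the sum over all $k$ pairs, and it does not involve the importance ratios.

### 5.2 Value Prediction Error Bound

For an initial distribution $d_0$, let $J=(1-\gamma)d_0^\top q_\pi$ and $\hat J=(1-\gamma)d_0^\top\hat q$. Let $\chi=\max_x\sum_yQ_{xy}\rho(y)^2$.

**Theorem 5.2.** *Suppose that $0\le r\le1$ and that all entries of $P$ and $d_0$ are at most $\delta$. With at least $m\ge\max\{1,2\chi\}$ independent transitions from every pair,*
$$\mathbb E|\hat J-J|\le5h\sqrt\delta+17h^2\delta .$$

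**Example 5.3.** Take the task of Theorem 3.4 with two actions, $\mu(a_1)=0.01$, $\pi(a_1)=0.1$, $m=4$ and $\gamma\ge0.4$. Let $d_0$ be uniform and let $r$ indicate the action $a_1$. Here $\chi<2$ and $\bar\rho=10$. As $S\to\infty$, the three corrections behave differently.

- Ordinary IS fails to converge with limiting probability at least $1-e^{-0.04}$.
- NIS converges, but its limiting bias in $J$ is at least $0.06\gamma$ in magnitude.
- Cycle normalization converges, with error $O(S^{-1/2})$.

Cycle normalization also suppresses the true returns of the target chain. In a fixed small task, its bias therefore need not vanish as $m$ grows. It suits large tasks with few samples per pair, whereas NIS suits the opposite regime.

## 6 Related Work

Che et al. (2024) is the closest work. It introduces OTTD, proves convergence under NIS (Hesterberg, 1995), and reports the divergence of IS experimentally. Perdomo et al. (2023) and Wu et al. (2025) characterize convergence of fitted iteration through spectral conditions. Lee (2026) gives such conditions for Q-learning with target updates. We compute the probability that sampled data meets the condition.

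Finite-sample analyses such as Duan and Wang (2020) control the empirical operator by concentration, which requires a large enough sample. The bounds of Xie et al. (2019) and Yin and Wang (2020) require expected counts at least logarithmic in the number of episodes. They concern time-indexed tasks, which have no cycles. Pavse et al. (2020) study batch TD with ratios taken against the empirical behaviour policy. Grünewälder and Obermayer (2011) show that cycles bias batch value estimates. We know of no earlier convergence probability for ordinary IS that is uniform over behaviour policies and sample sizes.

Several of our tools are classical. The induction in Lemma A.3 follows the proof of Shearer's local lemma (Shearer, 1985; Scott and Sokal, 2005). Instability is not a union of bad events on single cycles, so we apply that induction to an expected truncated determinant. The equality case is the random map behind Wilson's (1996) cycle popping, which Guo et al. (2019) treat as an extremal case of the local lemma.

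Formula (5) is due to Whittle (1955), and its weights also arise for Markov loop ensembles (Le Jan, 2015). Theorem 3.4 uses the characteristic-polynomial method of Bordenave et al. (2022) and Coste (2023). The shrinkage bound (7) is related to the polymer convergence condition of Gruber and Kunz (1971). Matching the diagonal of an inverse, as in (2), also appears in Opper and Winther (2001).

## 7 Conclusion

For independent transitions, the worst-case probability that importance-sampled target TD converges is the determinant of the target policy's Bellman matrix. The same law holds approximately for episodes that rarely revisit a pair. In large diffuse tasks, a normalization of bounded expected total size restores convergence.

Our results are theoretical and concern prediction with linear features. The value error bound is proved only for independent transitions. The exact worst case for episodes with frequent revisits remains open.

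## A Appendix

### A.1 Preliminaries

**Proof of Proposition 2.1.** Let $v_j=M\theta$ at the $j$-th copy, and let $\Xi=(I-\eta MM^\top D)^w$. Then
$$v_{j+1}=\Xi v_j+(I-\Xi)(r+\gamma\hat Wv_j).$$
As $w\to\infty$, we have $\Xi\to0$, so the iteration matrix tends to $\gamma\hat W$. Continuity of the spectral radius gives the first two claims for $v_j$. They transfer to $\theta$ because its increments lie in the row space of $M$.

Since $I-\Xi$ is invertible, a fixed point solves $(I-\gamma\hat W)v=r$. In the third case, multiplying by a nonnegative left Perron vector gives a contradiction. ∎

A *cycle* is a simple directed cycle, possibly a self-loop. A *path* is a walk with no repeated vertex, possibly of length zero. We use the same symbol for such an object and for its vertex set. For a cycle $c$, let $A(c)$ be the product of the entries of $A$ along it. The same notation applies to walks and to families $\mathcal C$ of disjoint cycles. For $A\ge0$,
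$$\sum_{|c|=t}tA(c)\le\operatorname{tr}A^t.$$

Let $L=\operatorname{diag}(\lambda)-A$. The Leibniz formula gives, for $x\in U$,
$$\det L_U=\lambda_x\det L_{U-x}-\sum_{c:\,x\in c\subseteq U}A(c)\det L_{U\setminus c},\qquad \det(I-A_U)=\sum_{\mathcal C\text{ in }U}(-1)^{\#\mathcal C}A(\mathcal C).\tag{3}$$

**Lemma A.1.** *Let $A\ge0$, $\lambda>0$ and $x\in U$.*

1. *If $\operatorname{diag}(\lambda)^{-1}A$ is stable, then $\det L_{U-x}/\det L_U$ lies in $[1/\lambda_x,\ (L^{-1})_{xx}]$.*
2. *If $A_{U-x}$ is stable, then $A_U$ is stable if and only if $\det(I-A_U)>0$.*

*Proof.* The ratio in part 1 equals $(L_U^{-1})_{xx}$. Its Neumann series sums nonnegative weights of closed walks in $U$, so it increases with $U$. The trivial walk contributes $1/\lambda_x$.

For part 2, let $\kappa<\infty$ be the total weight of first-return walks from $x$ to $x$ in $U$. The Schur complement formula gives $\det(I-A_U)=(1-\kappa)\det(I-A_{U-x})$. Splitting walks at their visits to $x$ shows that $\sum_tA_U^t$ is finite exactly when $\kappa<1$. ∎

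**Lemma A.2.** *Let $A$ be substochastic. Let each $x$ independently point to $y$ with probability $A_{xy}$, and nowhere with the remaining probability. The probability that there is no cycle inside $U$ is $\det(I-A_U)$. In particular, $0\le\det(I-A)\le\det(I-A_U)$.*

*Proof.* Distinct cycles of a map are disjoint. Inclusion–exclusion therefore gives the second expansion in (3). ∎

### A.2 Convergence Probability Proof

The next lemma serves both kinds of data.

**Lemma A.3.** *Let $\hat A\ge0$ be random, let $A$ be stable, and let $\epsilon_c\ge0$. Suppose that for every cycle $c$ and every $[0,1]$-valued function $F$ of the rows of $\hat A$ outside $c$,*
$$\mathbb E[\hat A(c)F]\le A(c)\,\mathbb E F+\epsilon_c.$$
*Put $e_x=\sum_{c\ni x}\epsilon_c$ and $\zeta=\sum_xe_x[(I-A)^{-1}]_{xx}$. Then*
$$\Pr(\hat A\text{ is stable})\ge\det(I-A)-4\zeta.$$

*Proof.* Define $\hat d(U)=\det(I-\hat A_U)$ if $\hat A_U$ is stable, and $\hat d(U)=0$ otherwise. Then $\hat d(\emptyset)=1$, and $0\le\hat d\le1$ by (1). For $x\in U$ we claim that
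$$\hat d(U)\ge\hat d(U-x)-\sum_{c:\,x\in c\subseteq U}\hat A(c)\,\hat d(U\setminus c).$$
If $\hat A_{U-x}$ is unstable, the right side is nonpositive. Otherwise all its principal submatrices are stable, and the right side equals $\det(I-\hat A_U)$ by (3). By Lemma A.1(2), the left side is the positive part of this determinant. This proves the claim.

Taking expectations, $f(U)=\mathbb E\hat d(U)$ satisfies
$$f(U)\ge f(U-x)-\sum_{c:\,x\in c\subseteq U}A(c)f(U\setminus c)-e_x.\tag{4}$$

Let $\Delta=\det(I-A)$. We may assume $\zeta\le\Delta/4$, since otherwise the conclusion is trivial. We absorb the errors into self-loops by setting $A'=A+\operatorname{diag}(2e_x/\Delta)$.

Add these diagonal entries one at a time. By (1), determinants decrease when the entries of a stable matrix increase. So the addition at $x$ lowers the determinant by at most
$$(2e_x/\Delta)\det(I-A_{\mathcal X-x})=2e_x[(I-A)^{-1}]_{xx}.$$
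The determinant stays positive, so Lemma A.1(2) preserves stability at each addition. Write $d'(U)=\det(I-A'_U)$. Then
$$d'(U)\ge d'(\mathcal X)\ge\Delta-2\zeta\ge\Delta/2.$$

Let $\psi=f/d'$. We prove $\psi(U)\ge\psi(U-x)$ by induction on $|U|$. The induction hypothesis gives $1\le\psi(U\setminus c)\le\psi(U-x)$ for each $c$ in (4). Also,
$$e_x\le(2e_x/\Delta)\,d'(U-x)\,\psi(U-x).$$
Substituting in (4),
$$f(U)\ge\psi(U-x)\Big[\Big(1-\frac{2e_x}{\Delta}\Big)d'(U-x)-\sum_{c:\,x\in c\subseteq U}A(c)\,d'(U\setminus c)\Big].$$
By (3) applied to $A'$, the bracket equals $d'(U)$. This completes the induction. Finally,
$$\Pr(\hat A\text{ is stable})\ge f(\mathcal X)\ge d'(\mathcal X)\ge\Delta-2\zeta.\qquad∎$$

**Proof of Theorem 3.1.** A cycle uses one entry from each of its rows. Independence gives $\mathbb E[\hat A(c)F]\le A(c)\mathbb EF$. Apply Lemma A.3 with $\epsilon_c=0$. ∎

From now on, $A=\gamma P$ and $\hat A=\gamma\hat W$.

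**Proof of Theorem 3.2.** The rows of $\hat A$ are independent, and $\mathbb E\hat A\le A$. Theorem 3.1 and (1) give the two lower bounds.

For the stated behaviour policy, let $x$ point to its sampled successor if that successor is a pair with nonzero ratio. Then $x$ points to $y$ with probability $qP_{xy}$, and $\hat A$ is $\gamma/q\ge1$ times the adjacency matrix of this map. It is stable exactly when the map has no cycle. Apply Lemma A.2. ∎

**Proof of Corollary 3.3.** Let $R_x$ be the row sums of $\hat W$. Write $\hat A=\operatorname{diag}(\gamma R)\tilde P$ with $\tilde P$ substochastic. Set
$$u=\frac{m(1-\gamma)}{2\bar\rho},\qquad \hat A_u=\operatorname{diag}(\gamma R)^{1+u}\tilde P.$$
Jensen's inequality over the walks of $\tilde P$ gives $(\hat A^t\mathbf 1)_x^{1+u}\le(\hat A_u^t\mathbf 1)_x$. So stability of $\hat A_u$ implies stability of $\hat A$.

The rows of $\hat A_u$ are independent. For an observed pair $x$, symmetry among its samples gives
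$$\mathbb E(\hat A_u)_{xy}=\gamma^{1+u}P_{xy}\,\mathbb E\Big[\Big(\frac{\rho(y)+\rho_2+\dots+\rho_{N_x}}{N_x}\Big)^u\Big].$$
Here the $\rho_j\in[0,\bar\rho]$ are independent successor ratios, taken to be zero at $\dagger$. Their means are at most one.

Let $a=u/N_x$, so that $a\bar\rho\le1$ and $\mathbb Ee^{a\rho_j}\le e^{a+a^2\bar\rho}$. Using $s^u\le e^{u(s-1)}$, the last expectation is at most
$$e^{u(1+u)\bar\rho/m}=e^{(1+u)(1-\gamma)/2}.$$
Since $\gamma\le e^{-(1-\gamma)}$, we obtain $\mathbb E\hat A_u\le e^{-u(1-\gamma)/2}P$. Theorems 3.1 and 3.2 give the determinant bound. By (1), it is at least $(1-\gamma_m)^B\ge1-B\gamma_m$. ∎

### A.3 Proof for Uniform Transitions

**Proof of Theorem 3.4.** View the data as a multigraph in which each sampled edge into $y$ has weight $\gamma\rho(y)/m$. The expansions (3) hold with the cycles of this multigraph. Call a cycle *heavy* if its weight is at least one. A heavy cycle forces instability.

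Since $\operatorname{tr}P^t=1$, the cycles longer than $\ell$ have expected total weight at most
$$\tau_\ell=\sum_{t>\ell}\gamma^t/t.$$

*Counting heavy cycles.* For a given word of $t$ actions, there are $(1+o(1))S^t$ sequences of distinct pairs and $m^t$ choices of samples. Each choice forms a cycle with probability $\prod_i(\mu(a_i)/S)$. Dividing by the $t$ rotations, the expected number of heavy $t$-cycles tends to
$$b_t=\frac{m^t}{t}\Pr[\rho_1\cdots\rho_t\ge(m/\gamma)^t]\le\frac{\gamma^t}t.$$

A union of distinct cycles that are not all disjoint has more edges than vertices. For bounded size, the expected number of such unions is $O(1/S)$. So, for fixed $\ell$, the cycles of length at most $\ell$ are disjoint with probability tending to one. For the same reason, the $j$-th factorial moment of the number of heavy ones tends to $(\sum_{t\le\ell}b_t)^j$, and this number is asymptotically Poisson.

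A longer heavy cycle exists with probability at most $\tau_\ell$. Hence
$$\Pr(\text{no heavy cycle})\to\exp\Big(-\sum_tb_t\Big).$$

*Other causes of instability are negligible.* Fix $\varepsilon>0$ and choose $\ell_0$ with $2\tau_{\ell_0}\le\varepsilon$. Outside an event of probability $\varepsilon$, the cycles longer than $\ell_0$ have total weight at most $1/2$. The shorter cycles have bounded expected number, and their weights lie in a fixed finite set.

So there is $\vartheta>0$, independent of $S$, with the following property. Outside an event of probability $2\varepsilon$, the absence of heavy cycles implies
$$\prod_c\big(1-\operatorname{weight}(c)\big)\ge\vartheta.$$

When the cycles of length at most $\ell$ are disjoint, (3) gives, for $z\in[0,1]$,
$$\det(I-z\hat A)\ge\prod_{|c|\le\ell}\big(1-z^{|c|}\operatorname{weight}(c)\big)-Z_\ell.$$
Here $Z_\ell$ is the total weight of the disjoint families that contain a cycle longer than $\ell$. By independence of the rows,
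$$\mathbb EZ_\ell\le\tau_\ell\exp\Big(\sum_cA(c)\Big)\le h\tau_\ell.$$

Choose $\ell$ with $h\tau_\ell\le\varepsilon\vartheta$. Outside an event of probability $3\varepsilon+o(1)$, the absence of heavy cycles then implies $\det(I-z\hat A)>0$ on $[0,1]$. This forces the Perron root of $\hat A$ below one. Let $\varepsilon\to0$. ∎

### A.4 Complete Episode Results

**Lemma A.4.** *For complete episodes, the hypothesis of Lemma A.3 holds with*
$$\epsilon_c=A(c)\big[(1-\beta)^{-|c|}-1\big].$$

*Proof.* Condition on the starting pairs, and let $s_x$ episodes start at $x$. Call a count array $N$ *balanced* if $N_x=s_x+\sum_zN_{zx}$ for all $x\in\mathcal X$. All sums over $N$ below range over balanced arrays. Let $\hat Q^N_{xy}=N_{xy}/N_x$ for $x,y\in\mathcal X$, with zero rows as before, and put
$$\operatorname{wt}(N)=\prod_xN_x!\prod_{y\in\mathcal X\cup\{\dagger\}}\frac{Q_{xy}^{N_{xy}}}{N_{xy}!}.$$

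*The law of the counts.* Whittle's formula states that
$$\Pr(N)=\operatorname{wt}(N)\det(I-\hat Q^N).\tag{5}$$
We recall the proof. Encode a dataset by listing the successors of each pair in order of use. Given any lists with balanced counts, replay the episodes. Balance ensures that each episode reaches $\dagger$ and that the unused entries form a circulation on $\mathcal X$.

If some entries are unused, following the last entries of the unfinished lists produces a cycle. If all are used, last-exit times increase along last entries, so these contain no cycle. Thus the lists encode a dataset exactly when their last entries contain no cycle. For uniformly shuffled lists, Lemma A.2 gives this event probability $\det(I-\hat Q^N)$. This proves (5).

*Inserting cycles.* Let $N+\mathcal C$ add one to the count of each edge of a disjoint family $\mathcal C$. This is a bijection from the balanced arrays onto those with positive counts along $\mathcal C$. Cancelling factorials gives
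$$\operatorname{wt}(N+\mathcal C)\,\hat Q^{N+\mathcal C}(\mathcal C)=\operatorname{wt}(N)\,Q(\mathcal C).\tag{6}$$

Let $|N|=\sum_xN_x$ and $\Omega(z)=\sum_Nz^{|N|}\operatorname{wt}(N)$. By (3) and (6), as formal power series,
$$\sum_Nz^{|N|}\operatorname{wt}(N)\det(I-\hat Q^N_U)=\Omega(z)\det(I-zQ_U).$$
For $U=\mathcal X$, the left side is a probability generating function by (5). By (1), the series $1/\det(I-zQ)$ has nonnegative coefficients and converges at $z=1$. Hence $\Omega(1)=1/\det(I-Q)$.

Now take $U=\mathcal X\setminus c$. Applying Lemma A.1(1) once per vertex of $c$, with $[(I-Q)^{-1}]_{xx}\le1/(1-\beta)$, gives
$$\sum_N\operatorname{wt}(N)\det(I-\hat Q^N_U)=\frac{\det(I-Q_U)}{\det(I-Q)}\le(1-\beta)^{-|c|}.$$

*Conclusion.* Inserting $c$ changes no row in $U$, so it does not change $F$. By (5), (6) and Lemma A.2,
$$\begin{aligned}\mathbb E[\hat Q(c)F]&=Q(c)\sum_N\operatorname{wt}(N)\det(I-\hat Q^{N+c})F(N)\\&\le Q(c)\sum_N\operatorname{wt}(N)\det(I-\hat Q^N_U)F(N)\\&\le Q(c)\big[\mathbb EF+(1-\beta)^{-|c|}-1\big].\end{aligned}$$
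For the last step, write $\det(I-\hat Q^N_U)$ as $\det(I-\hat Q^N)$ plus a nonnegative remainder, and use $F\le1$ on the remainder. Multiplying by $\prod_{y\in c}\gamma\rho(y)$ proves the lemma. ∎

**Proof of Theorem 4.1.** Apply Lemmas A.3 and A.4. Since $[(I-A)^{-1}]_{xx}\le h$,
$$\zeta\le h\sum_c|c|\epsilon_c\le h\big[T(\gamma/(1-\beta))-T(\gamma)\big].$$
For $\beta\le(1-\gamma)/2$, the bracket is at most
$$\frac{B\gamma\beta}{(1-\gamma-\beta)(1-\gamma)}\le2B\beta h^2.\qquad∎$$

**Proof of Proposition 4.2.** *Part 1.* Take $S$ states and two actions. The action *go* leads to a uniform state, and *quit* terminates. The target always goes, so $B=1$ and $\det(I-\gamma P)=1-\gamma$.

Fix $s<\gamma$. Let $\mu$ go with probability $s/m$, and start $m$ episodes at each go-pair. Then $\beta\le s/m$. As $m\to\infty$, the counts between go-pairs tend to independent Poisson variables of mean $s/S$, and $N_x/m\to1$ at go-pairs. Each such transition has limiting weight $\gamma/s>1$, so any cycle among them forces instability.

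Now let $S\to\infty$. By the factorial-moment count of Section A.3, the number of cycles of length at most $\ell$ tends to a Poisson variable of mean $\sum_{t\le\ell}s^t/t$. Hence $\limsup_S\limsup_m p_{\rm conv}\le1-s$. Take $s$ close to $\gamma$.

*Part 2.* Take states $u_1,v_1,\dots,u_n,v_n$. The only action at $u_i$ leads to $v_i$. At $v_i$, *back* leads to $u_i$ and *forward* leads to $u_{i+1}$. Moving forward from $v_n$ leads to $u_1$ or terminates, with equal probabilities. The target always moves forward and $\mu$ is uniform. Then
$$\det(I-\gamma P)=1-\gamma^{2n}/2\to1.$$

Run one episode from $u_1$. With probability $1/4$, it makes exactly two laps. Given this event, the visit counts $N_i$ of the $u_i$ are independent, identically distributed and nonconstant, with mean $4$. The forward cycle has weight
$$\tfrac12\gamma^{2n}\prod_i(4/N_i).$$
By Jensen's inequality, $\alpha=\mathbb E\log(4/N_1)>0$. If $\gamma^2e^\alpha>1$, the law of large numbers shows that this weight exceeds one with conditional probability tending to one. ∎

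### A.5 Cycle Normalization Results

**Proof of Theorem 5.1.** Put $\lambda_x=e^{u_x}$ and define
$$\Psi(u)=\sum_x(u_x-e^{u_x})-\sum_{t\ge1}\frac{\operatorname{tr}[(\Lambda^{-1}\hat A)^t]}{t}.$$
Each trace is a nonnegative combination of exponentials of linear functions of $u$. So $\Psi$ is upper semicontinuous, strictly concave where finite, and tends to $-\infty$ as $\|u\|\to\infty$.

By (1) and the Perron–Frobenius theorem, $\Psi$ is finite exactly on the nonempty open set where $\Lambda^{-1}\hat A$ is stable. On this set, with $L=\Lambda-\hat A$,
$$\Psi=\log\det L-\sum_x\lambda_x,\qquad \frac{\partial\Psi}{\partial u_x}=\lambda_x\big[(L^{-1})_{xx}-1\big].$$
The unique maximizer is therefore the unique solution of (2).

At this solution, every ratio in Lemma A.1(1) is at most one. Dividing the first identity in (3), with $U=\mathcal X$, by $\det L_{\mathcal X-x}$ gives
$$1=\lambda_x-\sum_{c\ni x}\hat A(c)\frac{\det L_{\mathcal X\setminus c}}{\det L_{\mathcal X-x}}.$$
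Each fraction is a product of such ratios. Hence
$$0\le\lambda_x-1\le\sum_{c\ni x}\hat A(c).\tag{7}$$

For independent transitions, $\mathbb E\hat A(c)\le A(c)$. For episodes, Lemma A.4 with $F=1$ gives $\mathbb E\hat A(c)\le A(c)(1-\beta)^{-|c|}$. Summing (7) over $x$ proves both bounds.

Finally, Cramer's rule gives the path expansion
$$(L^{-1})_{xy}=\sum_{\text{paths }\omega:\,x\to y}\hat A(\omega)\phi(\omega),\qquad\phi(\omega)=\frac{\det L_{\mathcal X\setminus\omega}}{\det L}\in\Big[\prod_{z\in\omega}\lambda_z^{-1},\ 1\Big].\tag{8}$$
The range of $\phi$ follows from Lemma A.1(1). For independent transitions, $\mathbb E\hat A(\omega)\le A(\omega)$. Thus $\mathbb EL^{-1}\le(I-A)^{-1}$, which gives $\mathbb E\hat q\le q_\pi$. ∎

### A.6 Bound of Value Prediction Error

**Proof of Theorem 5.2.** For a walk $\omega=(\omega_0,\dots,\omega_t)$, define
$$\nu(\omega)=(1-\gamma)d_0(\omega_0)A(\omega),\qquad r(\omega)=r(\omega_t),\qquad Z(\omega)=\hat A(\omega)/A(\omega).$$
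Walks with $\nu(\omega)=0$ can be ignored. The measure $\nu$ has mass at most one, and $\mathbb EZ(\omega)=1$ for every path. By (8),
$$J=\sum_{\rm walks}\nu r,\qquad\hat J=\sum_{\rm paths}\nu rZ\phi.$$

*Step 1: discarding rare walks.* Put
$$Y(\omega)=\sum_{0\le i\le j\le t}(j-i+1)\prod_{l=i+1}^j\frac{\rho(\omega_l)}m .$$
Since $\sum_yP_{xy}\rho(y)/m\le1/2$, we have
$$\sum_\omega\nu Y\le\sum_t(1-\gamma)\gamma^t\,4(t+1)=4h.$$

Call $\omega$ *good* if it is a path and $h\delta Y(\omega)\le1/2$. Walks with a repeated vertex have $\nu$-mass at most
$$\delta\sum_t(1-\gamma)\gamma^t\binom{t+1}2\le h^2\delta.$$
By Markov's inequality, the walks that are not good have mass at most $9h^2\delta$. Let $\tilde J=\sum_{\rm good}\nu rZ$. Then
$$0\le J-\mathbb E\tilde J\le9h^2\delta.$$

*Step 2: tilting by a path.* For a good $\omega$, let $\mathbb E^\omega[\cdot]=\mathbb E[Z(\omega)\,\cdot\,]$. The rows remain independent under this law. When $P_{xy}>0$,
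$$\frac{\mathbb E[\hat W_{xy}\hat W_{xz}]}{P_{xy}}=\Big(1-\frac1{N_x}\Big)P_{xz}+\frac{\rho(y)}{N_x}\mathbf 1[z=y].$$
So $\mathbb E^\omega\hat A\le A+K$, where $K$ has the entry $\rho(\omega_l)/m$ at $(\omega_{l-1},\omega_l)$ and zeros elsewhere.

Let $C=\sum_{t\ge1}A^t$ and $K^+=\sum_{t\ge1}K^t$. All entries of $C$ and of $d_0^\top(I+C)$ are at most $h\delta$. The entries of $K^+$ sum to at most $Y=Y(\omega)$.

*Step 3: the second moment.* Group the walks of $A+K$ by their number $j$ of maximal runs of $K$-steps. This gives
$$\begin{aligned}\mathbb E^\omega\tilde J&\le J+(1-\gamma)\sum_{j\ge1}d_0^\top(I+C)K^+(CK^+)^{j-1}(I+C)r\\&\le J+\sum_{j\ge1}(h\delta Y)^j\le J+2h\delta Y.\end{aligned}$$
Therefore
$$\mathbb E\tilde J^2=\sum_{\rm good}\nu r\,\mathbb E^\omega\tilde J\le J\,\mathbb E\tilde J+8h^2\delta,$$
and
$$\mathbb E(\tilde J-J)^2\le J(J-\mathbb E\tilde J)+8h^2\delta\le17h^2\delta.$$

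*Step 4: the effect of normalization.* By (7) and (8),
$$1-\phi(\omega)\le\sum_{z\in\omega}\sum_{c\ni z}\hat A(c).$$
Every nontrivial closed walk of $A+K$ contains an $A$-step, because $\omega$ is a path. Grouping by the number of maximal runs of $A$-steps gives
$$\mathbb E^\omega[1-\phi(\omega)]\le\sum_{z\in\omega}\sum_{j\ge1}\big[(I+K^+)C(K^+C)^{j-1}(I+K^+)\big]_{zz}.$$
The entries of $C(K^+C)^{j-1}$ are at most $h\delta(h\delta Y)^{j-1}$. The product of the row sum and the column sum of $I+K^+$ at $z$, summed over $z\in\omega$, equals $Y$. So the right side is at most $2h\delta Y$, and
$$\mathbb E\sum_{\rm good}\nu rZ(1-\phi)\le8h^2\delta.$$

The paths that are not good contribute at most $9h^2\delta$ to $\mathbb E\hat J$. Altogether,
$$\mathbb E|\hat J-J|\le\sqrt{17}\,h\sqrt\delta+17h^2\delta.\qquad∎$$

**Details for Example 5.3.** The first claim follows from the term $t=1$ in Theorem 3.4. The third is Theorem 5.2 with $\delta=1/S$.

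For the second, the NIS matrix has independent stochastic rows. Its mean selects a uniform state and takes $a_1$ with some probability $p$ that does not depend on $S$. We have $p<0.04$, because a row gives $a_1$ no mass unless one of its four samples takes $a_1$.

Averaged over the data, a walk on the NIS matrix follows the mean matrix until it first repeats a pair. A repeat within $t$ steps has probability $O(t^2/S)$. The expected estimate therefore tends to $(1-\gamma)d_0^\top r+\gamma p$, whereas $J=(1-\gamma)d_0^\top r+0.1\gamma$. ∎
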